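\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Nlow}{N_{\mathrm{low}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sp}{Sp}

\title{A Stable Landscape for Differentially Private Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many points are needed to privately estimate the principal $d$-subspace of unit vectors in $\R^D$, when the data follow no statistical model but have a multiplicative singular value gap $\gamma$. Tsfadia (2024) posed this problem for a spectral and a Frobenius notion of gap, and left polynomial discrepancies between the upper and lower bounds for both. For the spectral gap, constant accuracy and $d\le D^{2/3}$, we show that the answer is $\tilde\Theta(d+\min\{d\sqrt D,\ \gamma^2dD,\ \gamma\sqrt d\,D\})$. This improves both earlier bounds. For the Frobenius gap the answer is $\tilde\Theta(d+\gamma\sqrt{dD})$ outside the window $1<\gamma\sqrt D<d$. Inside the window we prove that this formula fails, and we determine the answer up to a factor $d^{1/4}$ and logarithms. We also obtain a guarantee for private PCA that needs no gap and improves as the optimal loss decreases. All of our algorithms run in polynomial time. Their analysis adapts a landscape argument from robust subspace recovery, in which one differentiates along a geodesic that moves only the worst directions.
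\end{abstract}

\section{Introduction}

Private subspace estimation asks for the principal subspace of a dataset, computed so that no single point has a noticeable effect on the answer. It is a natural first step in private data analysis. The noise required for privacy usually grows with the ambient dimension $D$, and a good $d$-dimensional subspace lets one pay for $d$ instead.

In the worst case, finding the subspace already takes about $d\sqrt D$ points \citep{dttz}. If the points lie exactly on a subspace and are well spread within it, then about $d$ points suffice \citep{ss,al}. \citet{tsfadia} asked what happens between these extremes. He proposed two measures of how close a dataset is to a subspace and proved upper and lower bounds for each. He left three questions open: to close a gap of $d^{3/2}$ for the first measure, to find the correct rate for the second, and to remove a restriction that confined his second algorithm to very easy data.

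Our approach comes from robust subspace recovery. \citet{mzl} analyzed the sum of unsquared distances to a subspace. In the gradient of that energy, each point is divided by its own residual, and this has two effects. First, every point exerts a bounded force. Second, along a geodesic that moves only the worst principal directions, the size of the current error cancels from the pull of the inliers. The pull therefore remains strong however small the error is. They used these facts to defeat outliers. We use the first for privacy and the second for accuracy. The result is an estimator whose sensitivity is proportional to the distance of the points from the subspace, rather than to their length.

Section~\ref{sec:ess} states the problem, and Section~\ref{sec:contrib} lists our results. Sections~\ref{sec:org} and~\ref{sec:not} give the plan of the paper and the notation.

\subsection{Essential Background}\label{sec:ess}

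A dataset is a matrix $X=[x_1,\dots,x_N]\in\R^{D\times N}$ with unit columns, $N\ge d$, and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Two datasets are neighbors if they differ in one column. A randomized algorithm is $(\varepsilon,\delta)$-differentially private, or simply private, if the probability of any event under $X$ is at most $e^\varepsilon$ times its probability under a neighbor, plus $\delta$. This is required for all datasets, with or without a gap.

The loss of a $d$-subspace $L$ is
\[
\cL(L)=\sum_{i=1}^N\|Q_Lx_i\|^2,
\]
where $Q_L$ projects onto $L^\perp$. The PCA subspace $L_*$ attains the minimum $\cL_*=\sum_{j>d}\sigma_j^2$. A subspace is \emph{$\alpha$-useful} if $\cL(L)\le\cL_*+\alpha N$.

The following notions are those of \citet{tsfadia}. Call a dataset \emph{spread} if $\sigma_d^2\ge N/(100d)$, and note that $\sigma_d^2\le N/d$ always. It has
\[
\text{\emph{spectral gap} $\gamma$ if }\ \sigma_{d+1}\le\gamma\sigma_d,
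\qquad
\text{\emph{Frobenius gap} $\gamma$ if }\ \cL_*\le\gamma^2\sigma_d^2 .
\]
A \emph{$(\gamma,\alpha)$-strong estimator} is a private algorithm that returns an $\alpha$-useful subspace with probability at least $0.9$ on every spread dataset with spectral gap $\gamma$. A \emph{$(\gamma,\alpha)$-weak estimator} does so under a Frobenius gap. Tsfadia writes $\alpha=\lambda\gamma$. His lower bounds concern $\lambda\ge1$, and we work in the same range $\gamma\le\alpha$.

\subsection{Contribution of This Work}\label{sec:contrib}

Table~\ref{tab} compares the bounds when $\alpha$ is a small constant.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
 & Strong estimators & Weak estimators\\\hline\hline
Earlier lower bound & $\gamma d\sqrt D$ & $\gamma\sqrt{dD}$\\\hline
Earlier upper bound & $d+\gamma^2d^3D$, if $\gamma\lesssim(d^2D)^{-1/3}$ & $d+\gamma\min\{d^2\sqrt D,\ dD\}$\\\hline\hline
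This work, both bounds & $d+\min\{d\sqrt D,\ \gamma^2dD,\ \gamma\sqrt d\,D\}$ & $d+\gamma\sqrt{dD}$\\
 & if $d\le D^{2/3}$ & if $\gamma\sqrt D\ge d$ or $\gamma\sqrt D\le1$\\\hline
\end{tabular}
\caption{Number of points, up to logarithmic factors. The earlier bounds are from \citet{tsfadia}.}\label{tab}
\end{table}

In more detail, we prove the following.
\begin{itemize}
\item Theorem~\ref{thm:land} gives a deterministic condition under which a residual-normalized energy has a direction of descent until the whole of $L_*$ has been captured. Theorems~\ref{thm:gap} and~\ref{thm:samp} turn the minimizer of this energy into a private subspace.
\item Theorem~\ref{thm:strong} improves the upper bound for strong estimators by a factor of at least $d^2$ in the term that depends on $D$, and removes the restriction $\gamma\lesssim(d^2D)^{-1/3}$. Theorem~\ref{thm:lower} raises the lower bound. Together with Theorem~\ref{thm:small}, these give the rate in the table.
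\item Theorem~\ref{thm:weak} closes the gap of $d^{3/2}$ for weak estimators outside the window $1<\gamma\sqrt D<d$. Theorem~\ref{thm:window} shows that the window is a real phenomenon, since the earlier lower bound is not tight there. We do not determine the exact rate inside it: a factor of at most $d^{1/4}$ remains.
\item Theorem~\ref{thm:small} needs neither a gap nor spreadness. On every dataset it achieves excess loss $\tilde O(d^{3/2}+(d^2D\cL_*)^{1/3})$. This is optimal for $d^{5/2}/D\lesssim\cL_*\le d\sqrt D$. At the upper end of that range it meets the worst-case rate $d\sqrt D$.
\end{itemize}

\subsection{Paper Organization}\label{sec:org}

Section~\ref{sec:back} reviews earlier work and the tools we use. Section~\ref{sec:land} studies the energy landscape, and Section~\ref{sec:meth} builds two private methods on it. Section~\ref{sec:classes} applies them to three classes of data. Section~\ref{sec:lower} states the lower bounds and compares all of the results, and Section~\ref{sec:conc} concludes. The lower bounds are proved in Appendix~\ref{app}.

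\subsection{Notation}\label{sec:not}

We write $P_L$ for the orthogonal projection onto $L$, and abbreviate $P_*=P_{L_*}$ and $Q_*=I-P_*$. For an output $\hat L$ we use $\hat P$ and $\hat Q$. The largest principal angle is $\theta_1$. The Euclidean and spectral norms are $\|\cdot\|$, and $\lambda_j$ is the $j$th largest eigenvalue. We assume $\varepsilon,\delta\in(0,1]$ and put $\kappa=\log(e/\delta)/\varepsilon$. The letter $C$ denotes a large absolute constant that may change between lines, and $\lesssim$ hides such a constant. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\kappa$ and of $\log(ND/\alpha)$. Running times count operations of real arithmetic and linear algebra.

\section{Background and Review of Previous Work}\label{sec:back}

Section~\ref{sec:prev} discusses related results and the origin of each ingredient. Section~\ref{sec:tools} collects standard facts.

\subsection{Review of Previous Work}\label{sec:prev}

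The closest work is that of \citet{tsfadia}. Following \citet{ss}, he splits the data into groups and privately averages the PCA subspaces of the groups. His algorithms are faster than ours, and his bounds have no factor $\log(1/\alpha)$. His lower bounds build on \citet{ptu}.

Sharp rates for private PCA are known for independent samples \citep{lkjo,cxz,ds}. These results rely on a statistical model, and their sample sizes grow at least linearly with $D$. Recent work also treats the private learning of exact subspaces \citep{my} and the limits of dimension-free mean estimation \citep{glsuz}. None of it covers arbitrary points that lie only near a subspace.

The landscape argument that we adapt is Theorem~1 of \citet{mzl}. The terms permeance and alignment go back to \citet{lmtz}. \citet{myl} privatized the gradient method of \citet{mzl} by adding noise to each step, which requires $N$ to grow polynomially with $D$. We perturb only the minimizer. To control it on every dataset, we move from the Grassmannian to the cone of positive definite matrices. There, dividing each point by its residual leads to the M-estimator of \citet{tyler}, which \citet{zhang} applied to subspace recovery. Its geodesic convexity and penalized versions are studied by \citet{dt}.

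The privacy tools are also known. Minimizers of strongly convex functions have low sensitivity \citep{cms}, and the same principle has been used on manifolds \citep{rbs}. Covariance estimates that are stable in a relative Frobenius norm appear in \citet{kmv} and \citet{bhs}, for samples larger than $D$. Testing for stability before releasing an estimate is due to \citet{dl}. Releasing Gaussian samples from a stable covariance is due to \citet{aktvz}. Our lower bounds are fingerprinting arguments \citep{buv}, in the Bayesian and score forms of \citet{nar} and \citet{cwz}.

\subsection{Review of Standard Tools}\label{sec:tools}

The positive definite $D\times D$ matrices form a complete manifold with distance
\[
\dist(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_F .
\]
The geodesics through $M$ are $M^{1/2}e^{tH}M^{1/2}$ with $H$ symmetric, and their speed is $\|H\|_F$. The function $\frac12\|\log M\|_F^2=\frac12\dist(M,I)^2$ is $1$-strongly convex along unit-speed geodesics \citep[Chapter~6]{bhatia}. Its derivative at $t=0$ is $\tr(H\log M)$. If $\dist(M,M')\le\eta$, then $e^{-\eta}M\preceq M'\preceq e^\eta M$.

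Since $\cL(L)-\cL_*=\tr(Q_LP_*XX^T)-\tr(P_LQ_*XX^T)$, we have
\begin{equation}\label{eq:excess}
\tfrac12(\sigma_d^2-\sigma_{d+1}^2)\,\|P_L-P_*\|_F^2\ \le\ \cL(L)-\cL_*\ \le\ N\sin^2\theta_1(L,L_*).
\end{equation}

Let $W$ be a symmetric matrix with independent standard normal entries on and above the diagonal. Then $\|W\|\lesssim\sqrt D$ with probability $0.99$; see \citet{versh} for this and the other Gaussian matrix bounds that we use. If a symmetric matrix changes by at most $b$ in Frobenius norm between neighbors, then adding $C\kappa bW$ makes it private \citep{dr}. In particular, the top $d$-eigenspace $\hat L$ of $XX^T+C\kappa W$ is private. This is the \emph{Analyze Gauss} method of \citet{dttz}. With probability $0.99$ it satisfies
\[
\cL(\hat L)-\cL_*\lesssim\kappa d\sqrt D,\qquad \sin\theta_1(\hat L,L_*)\lesssim\frac{\kappa\sqrt D}{\sigma_d^2-\sigma_{d+1}^2}.
\]
By \eqref{eq:excess}, it is a strong (and hence weak) estimator for $\gamma\le1/2$ as soon as
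\begin{equation}\label{eq:AG}
N\ge C\kappa d\sqrt{D/\alpha}.
\end{equation}

\section{A Stable Landscape for Residual-Normalized PCA}\label{sec:land}

Section~\ref{sec:energy} defines the energy and proves the properties that hold for every dataset. Section~\ref{sec:stat} introduces the statistics that govern its landscape, and Section~\ref{sec:stab} uses them to locate the minimizer.

\subsection{The Energy and its Minimizer}\label{sec:energy}

Fix a scale $s\in(0,1]$, a penalty $\nu\ge1$, and a number $\Lambda\ge\log(eN/s^2)$. For $M\succ0$ define
\begin{equation}\label{eq:F}
F(M;X)=\sum_{i=1}^N\log(x_i^TMx_i+s^2)+\frac\nu2\|\log M\|_F^2 .
\end{equation}
One should think of $M^{1/2}$ as a soft version of $Q_L$, so that $M^{1/2}x_i$ is the residual of $x_i$. The normalized residuals and the weights are
\[
u_i=\frac{M^{1/2}x_i}{\sqrt{x_i^TMx_i+s^2}},\qquad w_i=\frac{s^2}{x_i^TMx_i+s^2}=1-\|u_i\|^2 .
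\]
The derivative of $F$ at $M$ along the geodesic with direction $H$ is
\begin{equation}\label{eq:der}
\sum_iu_i^THu_i+\nu\tr(H\log M).
\end{equation}

\begin{lemma}\label{lem:min}
The energy has a unique minimizer $M$. Let $A=M^{-1}$ have eigenvalues $a_1\ge\dots\ge a_D$.
\begin{enumerate}
\item[(a)] The minimizers for neighboring datasets are at distance at most $\sqrt2/\nu$.
\item[(b)] We have $e^{-\Lambda}I\preceq M\preceq I$ and $\sum_iu_iu_i^T=\nu\log A\preceq\nu\Lambda I$.
\item[(c)] The matrix $\Sigma_w=\sum_iw_ix_ix_i^T$ equals $\nu s^2A\log A$. Hence $\nu s^2a_j\log a_j\le\sigma_j^2$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a geodesic, each data term has the form $\log(\sum_jz_j^2e^{th_j}+s^2)$, which is convex in $t$. So $F$ is $\nu$-strongly convex along unit-speed geodesics and has a unique minimizer.

For (a), follow the unit-speed geodesic from the minimizer $M$ for $X$ to the minimizer $M'$ for $X'$. At $M'$, the derivative of $F(\cdot;X)$ is at least $\nu\dist(M,M')$ and that of $F(\cdot;X')$ is zero. By \eqref{eq:der}, the two differ by at most $\|uu^T-u'u'^T\|_F\le\sqrt2$, where $u$ and $u'$ belong to the exchanged points.

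At the minimizer, \eqref{eq:der} vanishes for all $H$. This gives $\sum_iu_iu_i^T=\nu\log A$, and so $M\preceq I$. Let $v$ be a unit eigenvector of $M$ with eigenvalue $m<1/e$. Then $1\le\nu\log(1/m)=\sum_i(v^Tu_i)^2\le mN/s^2$, so $m\ge s^2/N$. This proves (b).

For (c), multiply the identity in (b) on both sides by $sA^{1/2}$. Then use $\Sigma_w\preceq XX^T$ and the fact that $a\log a$ increases on $[1,\infty)$.
\end{proof}

Part (a) measures change in a relative sense. If $M$ has $d$ eigenvalues of order $s^2$ and the others are of order one, then a relative change of $1/\nu$ rotates the small eigenspace by only $s/\nu$. Our task is to show that the minimizer has this shape.

\subsection{Landscape Statistics}\label{sec:stat}

Call $x_i$ an \emph{inlier} if $\|Q_*x_i\|\le s$, and an \emph{outlier} otherwise. Let $\Xin$ be the matrix of inliers. The number $\Nout$ of outliers is at most $\cL_*/s^2$. Define the permeance, the alignment and the stability statistic by
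\[
\cP=\lambda_d(P_*\Xin\Xin^TP_*),\qquad
\cA=\frac{\|Q_*\Xin\|^2}{s^2},\qquad
\cS=\cP-2\cA-12\nu\Lambda .
\]
The permeance is large when the inliers cover every direction of $L_*$. The alignment is small when their residuals do not share a direction. The last term accounts for the resistance of the penalty, which takes the place of the outliers in \citet{mzl}.

\subsection{The Landscape under Stability}\label{sec:stab}

\begin{theorem}[Descent along the Worst Directions]\label{thm:land}
Let $e^{-\Lambda}I\preceq M\preceq I$, and suppose that $P_*MP_*$ has $l$ eigenvalues larger than $s^2$. Then there is a projection $\Pi$ of rank $l$ such that
\[
\frac{\mathrm d}{\mathrm dt}F(M^{1/2}e^{-t\Pi}M^{1/2};X)\Big|_{t=0}\le-\frac{l\,\cS}{12}.
\]
In particular, if $\cS>0$, then the minimizer satisfies $P_*MP_*\preceq s^2P_*$.
\end{theorem}

\begin{proof}
Put $B=M^{1/2}$. Let $y_1,\dots,y_d$ be an orthonormal basis of $L_*$ that diagonalizes $P_*MP_*$, with the $l$ large eigenvalues first. The vectors $By_j$ are mutually orthogonal. Let $\Pi$ project onto $\Sp(By_1,\dots,By_l)$.

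Write an inlier as $x_i=p_i+p_i'+b_i$, where $p_i\in\Sp(y_1,\dots,y_l)$, $p_i'\in\Sp(y_{l+1},\dots,y_d)$ and $b_i=Q_*x_i$. Then
\[
\Pi Bx_i=Bp_i+\Pi Bb_i,\qquad \|(I-\Pi)Bx_i\|\le\|Bp_i'\|+\|b_i\|\le2s .
\]
Let $q_i=\|\Pi Bx_i\|^2$. It follows that
\begin{equation}\label{eq:q}
x_i^TMx_i\le q_i+4s^2,\qquad q_i\ge\tfrac12s^2\|p_i\|^2-\|\Pi Bb_i\|^2 .
\end{equation}
The quantity $q_i$ appears in both the numerator and the denominator of $\|\Pi u_i\|^2$, so the sizes of the $l$ large eigenvalues drop out:
\begin{equation}\label{eq:pull}
6\|\Pi u_i\|^2\ \ge\ \frac{6q_i}{q_i+5s^2}\ \ge\ \min\Big\{\frac{q_i}{s^2},1\Big\}\ \ge\ \frac{\|p_i\|^2}{2}-\frac{\|\Pi Bb_i\|^2}{s^2}.
\end{equation}
Summing over the inliers, we have $\sum\|p_i\|^2\ge l\cP$ and $\sum\|\Pi Bb_i\|^2\le l\|Q_*\Xin\|^2=ls^2\cA$. Now take $H=-\Pi$ in \eqref{eq:der}. The outliers contribute nonpositive terms and the penalty contributes at most $\nu\Lambda l$. The derivative is therefore at most $-l\cP/12+l\cA/6+\nu\Lambda l=-l\cS/12$.

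By Lemma~\ref{lem:min}(b), this applies at the minimizer, where the derivative is zero. If $\cS>0$, we must have $l=0$.
\end{proof}

Under a Frobenius gap, a few directions of $L_*$ may be covered by outliers alone, and then $\cS<0$. The same geodesic shows that few points are lost in this case. Let $\Nlow$ be the number of points with $w_i<1/6$ at the minimizer.

\begin{proposition}\label{prop:low}
We always have $\Nlow\le2(\nu\Lambda d+\cL_*/s^2)$. If $\sigma_d^2\ge24\nu\Lambda$, then $\Nlow\le2\cL_*/s^2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:min},
\[
\tfrac56\Nlow\le\sum_i\|u_i\|^2=\nu\sum_j\log a_j\le\nu\Lambda d+\cL_*/s^2 ,
\]
where we used $\log a_j\le a_j\log a_j$ for $j>d$.

For the second claim, use the notation of the previous proof for all of the points. We have $6\|\Pi u_i\|^2\ge\|p_i\|^2/2-\|b_i\|^2/s^2$ for every $i$. For inliers this follows from \eqref{eq:pull}, and for outliers the right side is negative. Summing and using Lemma~\ref{lem:min}(b),
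\[
6\nu\Lambda l\ \ge\ 6\sum_i\|\Pi u_i\|^2\ \ge\ \frac{l\sigma_d^2}{2}-\frac{\cL_*}{s^2}\ \ge\ 12\nu\Lambda l-\frac{\cL_*}{s^2}.
\]
Hence $6\sum_i\|\Pi u_i\|^2\le6\nu\Lambda l\le\cL_*/s^2$. By \eqref{eq:pull}, at most $\cL_*/s^2$ inliers have $q_i>s^2$. The other inliers have $w_i\ge1/6$ by \eqref{eq:q}. Finally, $\Nout\le\cL_*/s^2$.
\end{proof}

\section{Two Private Methods and their Guarantees}\label{sec:meth}

Both methods first compute the minimizer $M$, with eigenvalues $m_1\le\dots\le m_D$. Section~\ref{sec:proj} perturbs an eigenspace of $M$, and Section~\ref{sec:samp} draws samples from $M^{-1}$. Section~\ref{sec:comp} discusses computation. Throughout, $\eta=2/\nu$.

\subsection{Releasing an Eigenspace}\label{sec:proj}

Let $L_M$ be spanned by eigenvectors of $M$ for $m_1,\dots,m_d$, and put
\[
\psi(M)=\max\{\log(m_d/s^2),\ \log(1/m_{d+1})-1\}.
\]
The \emph{projection method} adds Laplace noise of scale $2\eta/\varepsilon$ to $\psi(M)$. If the result exceeds $1/2$, it returns a fixed subspace. Otherwise it returns the top $d$-eigenspace $\hat L$ of $P_{L_M}+C\kappa(s/\nu)W$.

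\begin{theorem}[Projection Method]\label{thm:gap}
Let $s\le1/20$ and $\nu\ge40\kappa$. Then the projection method is private. Suppose further that $X$ has spectral gap $\gamma$ and that
\begin{equation}\label{eq:good}
\sigma_d^2\ge24\nu\Lambda,\qquad \sigma_{d+1}^2\le\nu s^2,\qquad \Nout\le\nu .
\end{equation}
Then $\sin\theta_1(\hat L,L_*)\le4\gamma+C\kappa s\sqrt D/\nu$ with probability at least $0.95$.
\end{theorem}

\begin{proof}
We begin with privacy. Let $M$ and $M'$ come from neighbors, so that $\dist(M,M')\le\eta$. Then $|\psi(M)-\psi(M')|\le\eta$, and the test is $(\varepsilon/2,0)$-private. If both values exceed $1$, each test passes with probability at most $e^{-\varepsilon\nu/8}\le\delta$. The two outputs are then within $\delta$ in total variation.

Otherwise both values are at most $2$. In that case $m_{d+1}\ge e^{-3}$ and $m_d'\le e^2s^2\le e^{-3}/2$. Write $M'-M=M^{1/2}\Delta M^{1/2}$, where $\|\Delta\|_F\le2\eta$. Let $U$ contain the eigenvectors of $M$ for $m_i$, $i>d$, and let $V$ contain those of $M'$ for $m_j'$, $j\le d$. Entrywise,
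\[
(m_j'-m_i)(U^TV)_{ij}=(U^TM^{1/2}\Delta M^{1/2}V)_{ij}.
\]
Here $m_i-m_j'\ge e^{-3}/2$, $\|M^{1/2}\|\le1$, and $\|M^{1/2}V\|^2\le e^\eta m_d'\lesssim s^2$. Thus
\[
\|P_{L_M}-P_{L_{M'}}\|_F=\sqrt2\,\|U^TV\|_F\lesssim s/\nu .
\]
The Gaussian noise makes the second step $(\varepsilon/2,\delta)$-private for this pair, and composition proves the claim.

We turn to accuracy. By \eqref{eq:good}, $\cP\ge\sigma_d^2-\nu$ and $\cA\le\nu$, so $\cS\ge12\nu\Lambda-3\nu>0$. Theorem~\ref{thm:land} gives $P_*MP_*\preceq s^2P_*$, and hence $m_d\le s^2$. Lemma~\ref{lem:min}(c) gives $a_{d+1}\log a_{d+1}\le1$, and hence $m_{d+1}\ge1/e$. So $\psi(M)\le0$, and the test passes with probability at least $0.99$.

Every inlier has $\|M^{1/2}x_i\|\le2s$, so $\Sigma_w\succeq\Xin\Xin^T/5$. By Lemma~\ref{lem:min}(c), $L_M$ is the top $d$-eigenspace of $\Sigma_w$ and $\lambda_{d+1}(\Sigma_w)\le\sigma_{d+1}^2$. Therefore
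\[
\sqrt{\cP}\,\sin\theta_1(L_M,L_*)\le\|Q_{L_M}P_*\Xin\|\le\|Q_{L_M}\Xin\|+\|Q_*\Xin\|\le(\sqrt5+1)\sigma_{d+1}.
\]
Since $\cP\ge\frac{23}{24}\sigma_d^2$, this sine is at most $4\gamma$. By the Davis--Kahan theorem, $\sin\theta_1(\hat L,L_M)\lesssim\kappa(s/\nu)\|W\|$, which completes the proof.
\end{proof}

\subsection{Releasing Samples}\label{sec:samp}

The \emph{sampling method} sets $T=\lfloor(\nu/10\kappa)^2\rfloor$ and draws $Z=A^{1/2}G$, where $G$ is a $D\times T$ standard Gaussian matrix. It returns the span $\hat L$ of the top $d$ left singular vectors of $Z$. It does not need a gap in the spectrum of $M$, but it needs a larger penalty.

\begin{theorem}[Sampling Method]\label{thm:samp}
Let $\nu\ge C\kappa\sqrt d$. Then the sampling method is private. There is an absolute constant $C_0$ such that, for every dataset, with probability at least $0.95$,
\begin{equation}\label{eq:samp}
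\cL(\hat L)\le\Nlow+C_0\Lambda\Big(\cL_*+\nu s^2d+\frac{\kappa^2s^2dD}{\nu}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ and $A'$ come from neighbors, and let $e^{h_j}$ be the eigenvalues of $A^{1/2}A'^{-1}A^{1/2}$. Then $\sum_jh_j^2\le\eta^2\le1$. Under $A$, the log-likelihood ratio of $Z$ is distributed as
\[
\frac12\sum_{t=1}^T\sum_{j=1}^D\big((e^{h_j}-1)g_{tj}^2-h_j\big),
\]
with independent standard normal $g_{tj}$. Its mean is at most $T\eta^2/2$. For real coefficients $c$, the sum $\sum c_j(g_j^2-1)$ exceeds $2\|c\|_2\sqrt x+2\|c\|_\infty x$ with probability at most $e^{-x}$. Take $x=\log(e/\delta)=\varepsilon\kappa$ and use $\eta\sqrt T\le1/(5\kappa)$. Outside an event of probability $\delta$, the log-likelihood ratio is at most
\[
T\eta^2/2+2\eta\sqrt{Tx}+2\eta x\le\varepsilon .
\]
So $Z$ is private, and hence so is $\hat L$.

For accuracy, let $P_1$ project onto the top $d$-eigenspace of $A$, and put $P_2=I-P_1$ and $Z_k=P_kZ$. Let $\|\cdot\|_{(d)}$ be the matrix norm given by the Euclidean length of the $d$ largest singular values. Since $Z_1$ has rank at most $d$, Weyl's inequality gives $\sigma_j(\hat QZ)=\sigma_{d+j}(Z)\le\sigma_j(Z_2)$. Hence
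\[
\|\hat QZ_1\|_F\le\|\hat QZ\|_{(d)}+\|Z_2\|_{(d)}\le2\|Z_2\|_{(d)}\le2\sqrt d\,\|G\|+2\|(A^{1/2}-I)P_2G\|_F .
\]
We have $\E\|G\|^2\lesssim D+T$. Also $(\sqrt a-1)^2\le a-1\le a\log a$ for $a\ge1$, so Lemma~\ref{lem:min}(c) gives $\E\|(A^{1/2}-I)P_2G\|_F^2\le T\cL_*/(\nu s^2)$. Since $T\ge Cd$, we have $\sigma_d(P_1G)\ge\sqrt T/2$ with probability $0.99$, and then $\|\hat QZ_1\|_F^2\ge(T/4)\tr(\hat QAP_1)$. By Markov's inequality, with probability $0.95$,
\[
\tr(\hat QAP_1)\lesssim d\Big(1+\frac DT\Big)+\frac{\cL_*}{\nu s^2}.
\]
Finally, a point of low weight adds at most $1$ to the loss, so Lemma~\ref{lem:min} gives
\[
\cL(\hat L)\le\Nlow+6\tr(\hat Q\Sigma_w)\le\Nlow+6\nu s^2\Lambda\tr(\hat QAP_1)+6\cL_* .
\]
Substituting the value of $T$ yields \eqref{eq:samp}.
\end{proof}

\subsection{Minimization by Geodesic Gradient Descent}\label{sec:comp}

On the sublevel set $\{F\le F(I)\}$ we have $\dist(M,I)^2\le2N\Lambda/\nu$. Along unit-speed geodesics, each data term has second derivative at most $1$. The cone has curvature at least $-1$, so the penalty has second derivative at most $\nu(1+\dist(M,I))$. On this set, the second derivative of $F$ therefore lies between $\nu$ and $\beta=N+\nu+\sqrt{2N\Lambda\nu}$. Starting from $I$, the iteration
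\[
M\leftarrow M^{1/2}\exp\Big(-\frac1\beta\Big(\sum_iu_iu_i^T+\nu\log M\Big)\Big)M^{1/2}
\]
multiplies $F-\min F$ by at most $1-\nu/\beta$ in each step, by the usual argument for smooth and strongly convex functions \citep[see][]{zs}. After a polynomial number of steps, fixed in advance, it is within $1/(1000\nu)$ of the minimizer.

This precision is enough. The computed matrices for neighbors are still within $\eta=2/\nu$, and their norms are at most $2$, so the privacy proofs apply. The estimates in those proofs also show that the approximation changes $\psi$ by $O(1/\nu)$, changes $P_{L_M}$ by $O(s/\nu)$ under \eqref{eq:good}, and changes the law of $Z$ by less than $10^{-3}$ in total variation.

\section{Guarantees for Specific Classes of Data}\label{sec:classes}

Sections~\ref{sec:spec} and~\ref{sec:frob} treat the two kinds of gap, and Section~\ref{sec:arb} treats arbitrary data. In the first two, we assume $0<\gamma\le\alpha\le1/100$ and set
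\[
s_0^2=\frac{\alpha}{4D},\qquad \Lambda=\log\frac{eN}{s_0^2},\qquad \nu=\frac{N}{C_1d\Lambda},\qquad K=C\kappa^2\Lambda^2,
\]
where $C_1=\max\{2400,32C_0\}$. We always take $s\ge s_0$. A spread dataset then has $\sigma_d^2\ge24\nu\Lambda$, and $N\ge Kd$ implies $\nu\ge40\kappa$. Since $4\gamma\le\sqrt\alpha/2$, inequality \eqref{eq:excess} shows that the conclusion of Theorem~\ref{thm:gap} gives an $\alpha$-useful subspace whenever
\begin{equation}\label{eq:need}
N\ge C\kappa\Lambda\,s\,d\sqrt{D/\alpha}.
\end{equation}
For $s=s_0$, this follows from $N\ge Kd$. All choices between methods below depend only on public parameters.

\subsection{Data with a Spectral Gap}\label{sec:spec}

\begin{theorem}[Strong Estimators]\label{thm:strong}
There is a polynomial-time $(\gamma,\alpha)$-strong estimator whenever
\[
N\ge K\Big(d+\min\Big\{d\sqrt{D/\alpha},\ \frac{\gamma^2dD}{\alpha}\Big\}\Big).
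\]
\end{theorem}

\begin{proof}
The first term of the minimum is covered by \eqref{eq:AG}, so assume $N\ge K\gamma^2dD/\alpha$. Let $s=\max\{\gamma\sqrt{N/d},s_0\}$. If $s>1/20$, then $N>d/(400\gamma^2)$. Multiplying the two lower bounds on $N$ gives \eqref{eq:AG}, and we use Analyze Gauss.

Otherwise we use the projection method. Every point satisfies $\|Q_*x_i\|\le\sigma_{d+1}\le\gamma\sqrt{N/d}\le s$. Thus $\Nout=0$ and \eqref{eq:good} holds. For $s=\gamma\sqrt{N/d}$, condition \eqref{eq:need} reads $N\ge C\kappa^2\Lambda^2\gamma^2dD/\alpha$, which we assumed.
\end{proof}

\subsection{Data with a Frobenius Gap}\label{sec:frob}

\begin{theorem}[Weak Estimators]\label{thm:weak}
There is a polynomial-time $(\gamma,\alpha)$-weak estimator whenever
\[
N\ge K\Big(d+\min\Big\{\gamma d\sqrt{D/\alpha},\ \ d^{3/2}+\frac{\gamma\sqrt{dD}}{\alpha}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
The gap gives $\sigma_{d+1}^2\le\cL_*\le\gamma^2\sigma_d^2\le\gamma^2N/d$.

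Suppose that the first term attains the minimum. Let $s=\max\{\gamma\sqrt{C_1\Lambda},s_0\}$. If $s>1/20$, then $\gamma\gtrsim\Lambda^{-1/2}$ and \eqref{eq:AG} holds. Otherwise we use the projection method. Here $\cL_*\le\nu s^2$, which implies \eqref{eq:good}, and \eqref{eq:need} holds by assumption.

Now suppose that the second term attains the minimum. If $4C_0\Lambda\gamma^2>d\alpha$, then $\gamma\sqrt{dD}/\alpha\gtrsim\Lambda^{-1/2}d\sqrt{D/\alpha}$, and \eqref{eq:AG} holds again. Otherwise we use the sampling method with
\[
s^2=\max\{8\gamma^2/(d\alpha),\ s_0^2\}\le8\alpha .
\]
It applies because $N\ge Kd^{3/2}$. We check that each of the four terms in \eqref{eq:samp} is at most $\alpha N/4$. Proposition~\ref{prop:low} gives $\Nlow\le2\cL_*/s^2\le\alpha N/4$. Next, $C_0\Lambda\cL_*\le C_0\Lambda\gamma^2N/d\le\alpha N/4$. The third term equals $C_0s^2N/C_1\le\alpha N/4$. The last is at most
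\[
\frac{C\kappa^2\Lambda^2s^2d^2D}{N}\lesssim\frac{\kappa^2\Lambda^2\alpha}{N}\Big(\frac{\gamma^2dD}{\alpha^2}+d^2\Big),
\]
and this is at most $\alpha N/4$ by the assumption on $N$.
\end{proof}

\subsection{Arbitrary Data}\label{sec:arb}

\begin{theorem}[Small-Loss Bound]\label{thm:small}
There is a private polynomial-time algorithm that, on every dataset and without knowing $\cL_*$, returns with probability at least $0.9$ a $d$-subspace satisfying
\[
\cL(\hat L)-\cL_*\le\tilde O\Big(\min\big\{d\sqrt D,\ d^{3/2}+(d^2D\cL_*)^{1/3}\big\}\Big).
\]
\end{theorem}

\begin{proof}
Suppose first that we know a number $\ell\in[1/D,\,d\sqrt D]$ with $\cL_*\le\ell$. Put $R=d^{3/2}+(d^2D\ell)^{1/3}$, and note that $\ell\le R$. Run the sampling method with $s^2=\ell/R$, $\nu=C\kappa R/d$ and $\Lambda=\log(eN/s^2)$. By Proposition~\ref{prop:low}, $\Nlow\lesssim\kappa\Lambda R$. The bracket in \eqref{eq:samp} is at most $C(\ell+\kappa R+\kappa\ell d^2D/R^2)\lesssim\kappa R$. Hence $\cL(\hat L)\lesssim\kappa\Lambda R$.

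In general, run this procedure for the $O(\log D)$ values $\ell=2^{-j}d\sqrt D$ in the stated range, and run Analyze Gauss once. Divide half of the privacy budget equally among these runs. Use the other half to select a candidate by adding Laplace noise to the losses, each of which has sensitivity $1$. The selection costs $\tilde O(1)$ with probability $0.99$. If $\cL_*>d\sqrt D$, the Analyze Gauss candidate meets the bound. Otherwise some value of $\ell$ lies between $\cL_*$ and $2\max\{\cL_*,1/D\}$, and either its candidate or that of Analyze Gauss meets the bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Section~\ref{sec:lb} states the lower bounds, which hold regardless of running time. Section~\ref{sec:compare} compares them with the upper bounds.

\subsection{Statements}\label{sec:lb}

We assume here that
\begin{equation}\label{eq:regime}
\varepsilon=1,\qquad\delta\le1/D,\qquad D\ge Cd,\qquad\max\{\gamma,1/D\}\le\alpha\le\alpha_0,
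\end{equation}
where $\alpha_0$ is a small absolute constant. The lower bounds of \citet{tsfadia} instead take $\delta=1/(50Nd)$, and they allow success probability $0.1$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] A $(\gamma,\alpha)$-strong estimator needs $N\gtrsim\min\{d\sqrt{D/\alpha},\ \gamma^2dD/\alpha,\ \gamma D\sqrt{d/\alpha}\}$.
\item[(b)] A $(\gamma,\alpha)$-weak estimator needs $N\gtrsim\gamma\sqrt{dD/\alpha}$.
\item[(c)] Let $Cd/D\le\ell\le d\sqrt D$. For every private algorithm there is a dataset with $\cL_*\le\ell$ on which $\cL(\hat L)-\cL_*\gtrsim(d^2D\ell)^{1/3}$ with probability at least $0.1$.
\end{enumerate}
\end{theorem}

For constant $\alpha$, part (b) is the rate already proved by Tsfadia. The next theorem shows that it is not always the right one.

\begin{theorem}[The Intermediate Window]\label{thm:window}
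Assume \eqref{eq:regime}, $\gamma\sqrt D\ge1$ and $N\ge Cd\log D$. A $(\gamma,\alpha)$-weak estimator needs
\[
N\gtrsim\frac{d\,\min\{d,\ \gamma\sqrt D\}^{1/2}}{\log^4D}.
\]
\end{theorem}

\subsection{Comparison of All Results}\label{sec:compare}

First let $\alpha$ be a constant. A spectral gap implies $\cL_*\le\gamma^2DN/d$. So Theorem~\ref{thm:small} gives a strong estimator with $N=\tilde O(d^{3/2}+\gamma\sqrt d\,D)$. The term $\gamma\sqrt d\,D$ is smaller than $\gamma^2dD$ only if $\gamma\sqrt d>1$. In that case it exceeds $D$, and hence exceeds $d^{3/2}$ when $d\le D^{2/3}$. With Theorems~\ref{thm:strong} and~\ref{thm:lower}(a), this proves the entry for strong estimators in Table~\ref{tab}.

For weak estimators, Theorem~\ref{thm:weak} gives $\tilde O(d)$ if $\gamma\sqrt D\le1$, and $\tilde O(\gamma\sqrt{dD})$ if $\gamma\sqrt D\ge d$. These match $N\ge d$ and Theorem~\ref{thm:lower}(b). Between the two ranges, up to logarithms, the answer lies between
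\[
d\,(\gamma\sqrt D)^{1/2}\qquad\text{and}\qquad d\min\{\gamma\sqrt D,\ \sqrt d\}.
\]
The ratio of these bounds is at most $d^{1/4}$.

For strong estimators, the dependence on $\alpha$ is also sharp in the range \eqref{eq:regime} whenever the minimum in Theorem~\ref{thm:strong} is at most $D$. Indeed, the third term in Theorem~\ref{thm:lower}(a) is the geometric mean of $D$ and the second term.

Finally, Tsfadia fixes $\lambda\ge1$ and asks for accuracy $\lambda\gamma$ at every $\gamma$ up to a threshold of order $1/\lambda$. Maximizing our bounds over such $\gamma$ gives
\[
\tilde O\Big(d+d\min\Big\{\frac D{\lambda^2},\Big(\frac D\lambda\Big)^{2/3}\Big\}\Big)
\qquad\text{and}\qquad
\tilde O\Big(d+\min\Big\{\frac{d\sqrt D}{\lambda},\ d^{3/2}+\frac{\sqrt{dD}}{\lambda}\Big\}\Big)
\]
for strong and weak estimators, where the hidden factors include powers of $\log(1/\gamma)$. The first is optimal whenever it is at most $D$. The second is optimal for $\lambda\le\sqrt D/d$ and for $\lambda\ge\sqrt D$.

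\section{Conclusion}\label{sec:conc}

Dividing each point by its residual bounds its influence without weakening the collective pull of the points near a subspace. \citet{mzl} used this to recover a subspace in the presence of outliers. We have shown that it also lets the noise added for privacy scale with the residuals. This determines the sample complexity of strong estimators for $d\le D^{2/3}$, and that of weak estimators outside one window of gaps.

Two ranges remain open. For weak estimators with $1<\gamma\sqrt D<d$, we know that the earlier lower bound is not tight, but we do not know the exact exponent. For strong estimators with $d>D^{2/3}$, our bounds differ when $\gamma\sqrt d\,D$ is the smallest of the three terms and lies below $d^{3/2}$. It would also be useful to have an implementation whose cost per iteration is $O(NDd)$.

\appendix

\section{Supplementary Proofs}\label{app}

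Appendix~\ref{app:obs} records two observations. Appendices~\ref{app:lower} and~\ref{app:window} use them to prove Theorems~\ref{thm:lower} and~\ref{thm:window}.

\subsection{Two Observations}\label{app:obs}

First, let $X$ be spread, and let $L_0$ be a $d$-subspace with $\|Q_{L_0}X\|\le\gamma\sigma_d$. Then $X$ has spectral gap $\gamma$. Also $\sin\theta_1(L_0,L_*)\le\gamma$, because $\sigma_d^2P_*\preceq XX^T$. By \eqref{eq:excess} and $\gamma\le\alpha$, every $\alpha$-useful $\hat L$ satisfies
\begin{equation}\label{eq:close}
\|\hat P-P_{L_0}\|_F^2\le C_2\alpha d
\end{equation}
for an absolute constant $C_2$.

Second, suppose that $x_i$ is generated from a hidden parameter and an independent random vector $g_i$. Let $\zeta$ be a function of the output, the parameter and $g_i$, with $|\zeta|\le Y(g_i)$. Let $\zeta'$ be the same function when the output is computed with $g_i$ replaced by an independent copy. Privacy gives $\Pr(|\zeta|>v)\le e\Pr(|\zeta'|>v)+\delta$. Integrating over $v\in[0,t]$ yields
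\begin{equation}\label{eq:dp}
\E|\zeta|\le e\,\E|\zeta'|+\delta t+\E(Y-t)_+ .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All three parts follow from one lemma.

\begin{lemma}\label{lem:fp}
Assume \eqref{eq:regime}, and let $0<\tau\le\min\{\frac14,\ \frac{\gamma}{12}\sqrt{\min\{N,D\}/d}\}$. Suppose that a private algorithm is $\alpha$-useful with probability at least $0.9$ on every dataset that has spectral gap $\gamma$, $\sigma_d^2\ge N/(4d)$ and $\cL_*\le4\tau^2N$. Then $N\gtrsim\tau d\sqrt{D/\alpha}$.
\end{lemma}

\begin{proof}
We may assume $N\le D^2$, since otherwise the claim follows from $\alpha\ge1/D$. Let $L_e=\Sp(e_1,\dots,e_d)$, and let $\mathcal G$ be the centered Gaussian law on $L_e^\perp$ with covariance $I/(D-d)$. Put $\rho^2=400C_2\alpha$. If $\alpha_0$ is small, then $\rho\le1/20$.

Split the indices into $d$ groups whose sizes $n_j$ differ by at most one, so that $n_j\ge N/(2d)$. Write $j(i)$ for the group of $i$. Draw $\xi_j/\rho$ and $g_i$ independently from $\mathcal G$, and set
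\[
y_i=\xi_{j(i)}+\tau g_i,\qquad x_i=\frac{e_{j(i)}+y_i}{\|e_{j(i)}+y_i\|},\qquad L_0=\Sp(e_1+\xi_1,\dots,e_d+\xi_d).
\]
Let $\Xi$ and $G$ have columns $\xi_j$ and $g_i$. With probability $0.99$,
\[
\|\Xi\|\le2\rho,\qquad\sum_j\|\xi_j\|\ge0.9\rho d,\qquad\max_i\|g_i\|\le2,\qquad\|G\|\le6\sqrt{N/\min\{N,D\}} .
\]
On this event, $1\le\|e_{j(i)}+y_i\|^2\le2$. Projecting onto $L_e$ shows that $\sigma_d^2\ge N/(4d)$. Moreover $\|Q_{L_0}X\|\le\tau\|G\|\le\gamma\sigma_d$ and $\cL_*\le\|Q_{L_0}X\|_F^2\le4\tau^2N$. So this event and \eqref{eq:close} hold together with probability at least $0.89$. Call that outcome a success.

Put $\hat\xi_j=Q_{L_e}\hat Pe_j$, and let $v_j\in L_e^\perp$ be a unit vector in its direction (a fixed unit vector if $\hat\xi_j=0$). The vectors $Q_{L_e}P_{L_0}e_j$ are the columns of $\Xi(I+\Xi^T\Xi)^{-1}$, which is within $\|\Xi\|^3$ of $\Xi$. On success, therefore,
\[
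\sum_j\|\hat\xi_j-\xi_j\|^2\le2C_2\alpha d+2(2\rho)^6d\le\rho^2d/100 .
\]
Since $v_j^T\xi_j\ge\|\xi_j\|-2\|\hat\xi_j-\xi_j\|$, we then have $\sum_jv_j^T\xi_j\ge0.7\rho d$. By the Cauchy--Schwarz inequality, failure contributes at least $-\sqrt{0.11}\,\rho d$ to the expectation. Hence
\[
\E\sum_jv_j^T\xi_j\ge\rho d/4 .
\]

Given all of the $y_i$, the mean of $\xi_j$ is $\rho^2(n_j\rho^2+\tau^2)^{-1}\sum_{j(i)=j}y_i$. It follows that
\[
\E\Big[\sum_{j(i)=j}g_i\,\Big|\,y\Big]=\frac{\tau}{\rho^2}\,\E[\xi_j\mid y].
\]
The output depends only on $y$ and the coins of the algorithm, so
\[
\sum_i\E\,v_{j(i)}^Tg_i=\frac\tau{\rho^2}\,\E\sum_jv_j^T\xi_j\ge\frac{\tau d}{4\rho}.
\]
Now apply \eqref{eq:dp} with $\zeta=v_{j(i)}^Tg_i$, $Y=\|g_i\|$ and $t=2$. The variable $\zeta'$ is normal with mean zero and variance $1/(D-d)$. So each of the $N$ terms on the left is $O(D^{-1/2})$, and $N\gtrsim\tau d\sqrt D/\rho$.
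\end{proof}

For part (a), take the largest permitted $\tau$. Its three possible values are $1/4$, $\frac\gamma{12}\sqrt{N/d}$ and $\frac\gamma{12}\sqrt{D/d}$, and they give the three terms.

For part (b), take $\tau=\gamma/(12\sqrt d)$. The datasets in the lemma then have $\cL_*\le\gamma^2N/(36d)\le\gamma^2\sigma_d^2$.

For part (c), take $\gamma=\alpha=\alpha_0$, $N=\lfloor c(d^2D\ell)^{1/3}\rfloor$ and $\tau=\min\{\alpha_0/12,\sqrt{\ell/(4N)}\}$, where $c$ is a small constant. The range of $\ell$ gives $d\le N\le cd\sqrt D$, and we also have $N\le c^{3/2}\sqrt{\ell/N}\,d\sqrt D$. For small $c$, the conclusion of the lemma fails. So on some dataset with $\cL_*\le\ell$, the excess loss exceeds $\alpha_0N$ with probability at least $0.1$. \qed

\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

We build a chain of blocks of directions that leads from the bulk of the subspace to its orthogonal complement. A useful output must keep the first end of the chain and discard the second. We will show that a private algorithm treats adjacent blocks almost alike.

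Partition the coordinates of $\R^D$ into blocks $b=0,1,\dots,J$ of sizes $r_b$. Let $\Gamma_i$ be diagonal, with a constant value $\Gamma_{ib}>0$ on block $b$. Draw a Haar orthogonal matrix $O$ and standard Gaussian vectors $g_i$. Set $y_i=O\Gamma_i^{1/2}g_i$ and $x_i=y_i/\|y_i\|$. Let $R=O^T\hat PO$, and let $f_b$ be the average of $\E R_{pp}$ over $p$ in block $b$.

\begin{lemma}\label{lem:band}
For every private algorithm and all blocks $b\ne b'$,
\[
r_br_{b'}|f_b-f_{b'}|\lesssim\sqrt{\min\{r_b,r_{b'}\}}\ \sum_i|\omega_i|,\qquad
\omega_i=\sqrt{\Gamma_{ib}/\Gamma_{ib'}}-\sqrt{\Gamma_{ib'}/\Gamma_{ib}} .
\]
\end{lemma}

\begin{proof}
Fix $p$ in block $b$ and $q$ in block $b'$, and let $\Omega=e_pe_q^T-e_qe_p^T$. Write $\E R_{pq}$ as an integral over $O$ and $y$. Its value does not change when $O$ is replaced by $Oe^{t\Omega}$. Differentiate at $t=0$ with $y$ fixed, which is permitted because $R$ is bounded and the densities are Gaussian. The derivative of $R_{pq}$ is $R_{pp}-R_{qq}$. The derivative of the log-density of $y$ is $-\sum_i\omega_ig_{ip}g_{iq}$. Summing over $p$ and $q$ gives
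\[
r_br_{b'}(f_b-f_{b'})=\sum_i\omega_i\,\E\zeta_i,\qquad\zeta_i=\sum_{p,q}R_{pq}\,g_{ip}g_{iq}.
\]
If $R$ is independent of $g_i$, then $\E\zeta_i^2=\E\sum_{p,q}R_{pq}^2\le\min\{r_b,r_{b'}\}$. Now apply \eqref{eq:dp} with $Y=\|g_i\|^2$ and $t=4D$.
\end{proof}

\paragraph{The instance.}
Put $\mu=N/d$, $k=\lceil2\log D\rceil$ and $r=\lceil C_3k^6\mu^2\rceil$, where $C_3$ is a large constant. If $kr>d$, the theorem already holds, so assume $kr\le d$.

Let block $0$ have size $D-d$. Then take $k$ blocks of size $r$, $k$ blocks of size $2r$, $k$ blocks of size $4r$, and so on, for as long as their total size is at most $d$. Spread the leftover coordinates evenly over the last $k$ blocks, which at most triples their sizes. We then have $J\le k^2$ and $r\le r_1\le3r$. Also $r_j\le6r_b$ whenever $j,b\ge1$ and $|j-b|\le k$.

Split the points into groups $j=1,\dots,J$ of sizes $n_j\in[\mu r_j/2,\,2\mu r_j]$. Let $\phi=\gamma^2/(6400k^2D)$, and note that $\phi\ge100^{-k}$. For a point $i$ of group $j$, set
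\[
\Gamma_{i0}=\frac{\phi}{r_j},\qquad\Gamma_{ib}=\frac{\max\{100^{-|j-b|},\ \phi\}}{r_j}\quad(b\ge1).
\]
Let $L_0$ be the image under $O$ of the blocks $1,\dots,J$.

\paragraph{The instance has a Frobenius gap.}
Condition on $O$. We have $\E\|y_i\|^2\le1+12/99+\phi D\le1.2$, and the variance of $\|y_i\|^2$ is at most $2.4/r$. Hence $\Pr(\|y_i\|^2>2)\le1/12$. By the Cauchy--Schwarz inequality, this event carries at most half of $\E(v^Ty_i)^2$ for any vector $v$. So $\E x_ix_i^T\succeq\frac14\E y_iy_i^T$, and $\E XX^T\succeq(\mu/8)P_{L_0}$. The matrix Chernoff inequality \citep[Theorem~1.1]{tropp}, applied on $L_0$, gives $\sigma_d^2\ge\mu/16$ except with probability $de^{-\mu/64}\le0.01$.

For a point of group $j$, bound $\|y_i\|^2$ from below by its part in block $j$. This part has law $\chi^2_{r_j}/r_j$ and is independent of $Q_{L_0}y_i$. Thus $\E\|Q_{L_0}x_i\|^2\le2\phi D/r_j$, and $\E\|Q_{L_0}X\|_F^2\le4\mu k^2\phi D$. By Markov's inequality, $\|Q_{L_0}X\|_F^2\le\gamma^2\mu/16$ with probability $0.99$.

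With probability $0.98$, the dataset is therefore spread and has Frobenius gap $\gamma$. So \eqref{eq:close} holds with probability at least $0.88$. For small $\alpha_0$ this gives
\[
\sum_{b\ge1}r_bf_b=\E\tr(\hat PP_{L_0})\ge0.7d,
\]
and some block has $f_b\ge0.7$. On the other hand, $f_0\le d/(D-d)\le0.1$.

\paragraph{Comparing adjacent blocks.}
Apply Lemma~\ref{lem:band} to blocks $b$ and $b+1$, where $b\ge1$. Only groups with $|j-b|\le k$ have $\omega_i\ne0$. They contain $O(k\mu r_b)$ points, and $|\omega_i|\le10$. Hence
\[
\sum_{b=1}^{J-1}|f_b-f_{b+1}|\le\frac{Ck^3\mu}{\sqrt r}\le0.1
\]
by the choice of $r$. It follows that $f_1-f_0\ge1/2$.

Finally, apply the lemma to blocks $1$ and $0$. Only the first $k$ groups contribute. They contain $O(k\mu r)$ points, and $|\omega_i|\le\phi^{-1/2}$. Therefore
\[
\frac12\le f_1-f_0\lesssim\frac{k\mu\sqrt r}{D\sqrt\phi}\lesssim\frac{k^5\mu^2}{\gamma\sqrt D}.
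\]
This gives $\mu\gtrsim(\gamma\sqrt D)^{1/2}/k^{5/2}$, which proves the theorem. \qed

\end{document}
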